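# A Constant-Factor Approximation for School Bus Scheduling with Location-Dependent Transition Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the school bus scheduling problem (SBSP), school start times and route arrival times are chosen so that the fewest buses can operate all routes. Known performance guarantees require the transition time between two routes to be constant, or to be a sum of two terms that each depend on one route. This paper removes that requirement for districts in the plane. We give a linear programming formulation with a constant integrality gap and a deterministic polynomial-time algorithm that rounds it. The constant does not depend on the number of schools, the number of routes per school, the time windows or the horizon. The main step is a geometric theorem: if $m$ vehicles can visit each point of a planar set with a prescribed number of distinct vehicles, then $O(m)$ vehicles can do so within the same horizon with the visits to each point made simultaneously.

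## 1. Introduction

A school district saves buses by giving its schools different start times, so that a bus which has unloaded at one school can begin a route for another. The saving depends on geography, because the bus must first drive empty to the next route. It also depends on coordination, because all routes of a school must arrive at about the same time. We study the problem with both features.

**Problem 1 (SBSP with transition times).** The input is a set of schools, the routes of each school, and a transition time for every ordered pair of routes. Choose a start time for each school, an arrival time for each route within its school's time window, and a bus for each route. Consecutive routes on a bus must leave room for the transition between them. Minimize the number of buses.

Zeng, Chopra and Smilowitz [18] gave a time-indexed formulation with a bounded additive gap for constant transition times. Their analysis uses the fact that the number of buses then equals the peak number of routes in operation. This fails when transitions depend on location. For that case they propose a regression heuristic and report an average gap of 37.1% to their lower bound. They suspect that the lower bound is responsible, and leave a better treatment of transitions open.

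We give what is, to our knowledge, the first constant-factor guarantee for this problem. The contributions are as follows.

1. We introduce a cut formulation and round it within a constant factor whenever travel times are within a constant factor of distances in the plane (Theorem 1). Travel times may be asymmetric and need not satisfy the triangle inequality.

2. We prove that, in the plane, making visits simultaneous costs only a constant factor in the number of vehicles (Theorem 2). Vehicles must split up and regroup to achieve this: fixed convoys can lose a logarithmic factor (Proposition 2).

3. We extend the guarantee to the joint choice of route plans and start times. We also obtain a logarithmic guarantee in arbitrary metrics, and a constant-factor approximation for the makespan of synchronized routing in the plane with a fixed fleet.

Section 2 reviews related work and Section 3 presents the formulation. Sections 4 and 5 prove the synchronization theorem, and Section 6 uses it to round the formulation. Section 7 contains the extensions, and Section 8 discusses limitations and open questions.

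## 2. Literature Review

We review school bus scheduling first, and then the work on routing and geometry that our proofs draw on.

### 2.1 School Bus Scheduling

Swersey and Ballard [16] schedule routes for fixed school start times. Desrosiers et al. [8], Fügenschuh [11] and Bertsimas, Delarue and Martin [5] also optimize start times, using integer programming and heuristics. Banerjee and Smilowitz [3] add equity objectives.

The closest work is [18]. Let $T$ be the horizon and $R_{\max}$ the largest number of routes at a school. For constant or additively separable transitions, the randomized rounding of [18] uses at most
$$OPT+\sqrt{2R_{\max}\log(2T)\,OPT}+R_{\max}\log(2T)$$
buses with probability at least $1/2$. The first version of [18] also gives a 3-approximation for constant transitions and windows of length zero. The "school bus problem" of the approximation literature [10] is different: it designs routes for a single school and has no start times.

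### 2.2 Synchronized Routing and Network Design

Drexl [9] surveys vehicle routing with synchronization constraints. Xu et al. [17] give a heuristic for the Complex Routing Problem, in which each task needs a given number of robots at once. We know of no earlier constant-factor approximation for these simultaneous-visit problems with unbounded team sizes.

Our cut constraints are those of survivable network design. Treating each size class separately, as in the tree heuristic of Goemans and Bertsimas [12], loses a logarithmic factor. We decompose fractional solutions with an arborescence packing theorem [4, 15].

Three further ingredients adapt known ideas. Lemma 3 is an elementary corona decomposition in the spirit of Jones [14] and David and Semmes [7]. The choice of chains in Lemma 2 is a discrete form of entropy splitting [6], computed by the harmonic local search used in proportional approval voting [2]. The example in Proposition 2 is modeled on the online Steiner tree lower bound of Alon and Azar [1]. We prove these three statements in full.

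## 3. A Cut Formulation for the SBSP

We state the formulation and the main theorem, and then isolate the geometric problem behind the rounding.

### 3.1 Preliminaries

Let $\mathcal S$ be the set of schools, $\mathcal R_s\neq\emptyset$ the routes of school $s$, and $\mathcal R$ the set of all routes. Route $i$ belongs to school $s(i)$ and has integer length $r_i\ge1$. School $s$ has an integer window length $l_s$, and we may assume $0\le l_s\le T-1$.

A schedule chooses start times $t_s$ and arrival times $a_i$ in $[T]=\{1,\dots,T\}$, with $t_s-l_s\le a_i\le t_s$ for $i\in\mathcal R_s$. Route $j$ may directly follow route $i$ on a bus if
$$a_j\ge a_i+\mathrm{tran}_{ij}+r_j,$$
where $\mathrm{tran}_{ij}\ge0$. As in [18], the first route of a bus may begin before the horizon.

Each school has a location in $\mathbb R^2$, also denoted $s$, and $d$ is Euclidean distance.

**Definition 1.** For an integer $\lambda\ge1$, an instance is *$\lambda$-planar* if for all routes $i\ne j$,
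$$d(s(i),s(j))\ \le\ \mathrm{tran}_{ij}+r_j\ \le\ \lambda\big(d(s(i),s(j))+r_j\big).\tag{1}$$

To interpret (1), measure distance in time at top speed, and let $p_j$ be the first stop of route $j$. Then $r_j\ge d(p_j,s(j))$ and $\mathrm{tran}_{ij}\ge d(s(i),p_j)$. If also $\mathrm{tran}_{ij}\le\kappa\,(d(s(i),p_j)+r_j)$ for an integer $\kappa\ge1$, then (1) holds with $\lambda=3\kappa$. This covers rectilinear travel, as in the experiments of [18], and every road network with bounded detours and bounded variation in speed.

Constants in $O(\cdot)$ are absolute. Running times count arithmetic operations, including square roots. In linear programs, distances may be rounded down to rationals by a factor of at most 2, which affects only constants.

### 3.2 The Formulation

Define the *demand* of school $s$ by
$$w_s=\Big\lceil \tfrac12\sum_{i\in\mathcal R_s}\min\Big\{1,\frac{r_i}{l_s+1}\Big\}\Big\rceil .\tag{2}$$
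Add an artificial node $o$. Introduce a variable $x_e$ for each edge of the complete graph on $\mathcal S\cup\{o\}$, and let $\delta(U)$ be the set of edges leaving $U$. Our formulation, (LP), minimizes $z$ over $x\ge0$ subject to
$$x(\delta(o))\le z,\tag{3a}$$
$$\sum_{e=\{s,s'\}\subseteq\mathcal S}d(s,s')\,x_e\le Tz,\tag{3b}$$
$$\sum_{i\in\mathcal R}\min\{r_i,T\}\le 2Tz,\tag{3c}$$
$$x(\delta(U))\ge w_s\qquad\forall\, s\in U\subseteq\mathcal S.\tag{3d}$$
Minimum cuts separate (3d), so the optimal value $z^*_{LP}$ can be computed in polynomial time.

**Proposition 1.** $z^*_{LP}\le OPT$.

**Proof.** Take a schedule with $z$ buses. View each bus as a walk from $o$ through the schools of its routes, and let $x_e$ count the traversals of $e$. Then (3a) holds.

The arrivals of one bus differ by less than $T$. With (1) this gives (3b). It also shows that the routes of a bus after its first have total length less than $T$, which gives (3c).

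Similarly, among the routes of school $s$ on one bus, those after the first have total length at most $l_s$. Each bus therefore contributes at most 2 to the sum in (2). So at least $w_s$ buses visit $s$, and each crosses $\delta(U)$ in (3d). $\square$

The formulation has no time variables. Our main result is that it nevertheless determines the number of buses up to a constant factor.

**Theorem 1 (Integrality Gap).** *For every $\lambda$-planar instance, a feasible schedule with $O(\lambda^2)\,z^*_{LP}$ buses can be found in deterministic polynomial time. In particular,*
$$z^*_{LP}\le OPT\le O(\lambda^2)\,z^*_{LP}.$$

No ratio below 2 is possible unless P = NP. To see this, place schools at the $n$ vertices of a grid graph, each with one route of length 1. Use rectilinear transitions and $T=2n-1$. One bus suffices exactly when the graph has a Hamiltonian path, which is NP-hard to decide [13].

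### 3.3 Covers and Synchronization

A *cover* of the demands is a finite family of polygonal curves $\Gamma$ with weights $\gamma_\Gamma>0$, such that the curves through each school $s$ have total weight at least $w_s$. A curve may be a single point. Writing $|\Gamma|$ for length, the *cost* of the cover is
$$L=\sum_\Gamma\gamma_\Gamma\,(|\Gamma|+T).$$

**Lemma 1.** *From a rational $(x,z)$ satisfying (3a), (3b) and (3d), one can find in polynomial time a cover of cost at most $8Tz$ whose segments have length at most $T$.*

**Proof.** We use the following theorem of Bang-Jensen, Frank and Jackson [4], in the polynomial-time form of Post and Swamy [15].

> Let a digraph with root $o$ have nonnegative integer capacities, with in-capacity at least out-capacity at every other node, and let $K$ be a positive integer. One can find arborescences rooted at $o$, with integer weights summing to $K$, that respect the capacities and contain each node $u$ with total weight $\min\{K,\text{maximum flow from }o\text{ to }u\}$.

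Give both orientations of each edge $e$ capacity $x_e$, and apply the theorem after clearing denominators. We obtain weighted trees rooted at $o$. They use each edge with weight at most $2x_e$ and contain each $s$ with weight at least $w_s$.

Delete $o$ and all edges longer than $T$. For each remaining component, charge $T$ to the deleted edge entering it. By (3a) and (3b), the weighted sum of (length $+\,T$) over all components is at most $4Tz$. Traversing each component twice gives the cover. $\square$

A *vehicle* is a trajectory with speed at most 1, and a *fleet* is a finite collection of vehicles on the time interval $[0,T]$. A *$w$-meeting* at a point is a time at which at least $w$ of the vehicles are at that point.

**Theorem 2 (Synchronization).** *Suppose finitely many points $s\in\mathbb R^2$ have positive integer demands $w_s$ and a cover of cost $L$. Then some fleet of $O(L/T)$ vehicles has a $w_s$-meeting at every $s$. It can be found in time polynomial in the input size, $L/T$ and $\max_\Gamma|\Gamma|/T$.*

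For example, $m$ paths of length at most $T$, with at least $w_s$ of them through each $s$, form a cover of cost at most $2mT$.

A natural approach is to divide the fleet into *convoys*, where the vehicles of a convoy always travel together and each demand is met by one convoy. This cannot prove Theorem 2.

**Proposition 2.** *For every $k\ge2$ there are demands in the plane that $2^k$ vehicles can meet, but for which convoys need at least $k2^k/12$ vehicles.*

**Proof.** Let $T=5$. For $1\le j\le k$ and $\sigma\in\{0,1\}^j$, put $y_\sigma=\sum_{i\le j}\sigma_ik^{-i}$. Level $j$ consists of the points $(nk^{-j},y_\sigma)$ with $1\le n\le k^j$, each with demand $2^{k-j}$.

For each $\sigma\in\{0,1\}^k$, one vehicle drives from $(0,y_\sigma)$ to $(1,y_\sigma)$, and all vehicles move abreast. At each positive multiple of $k^{-j}$ they pause for time $4k^{-j-1}$. During the pause, each visits the level-$j$ point given by its prefix and returns. This meets all demands in total time $1+\sum_j4/k=5$.

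Now give each level-$j$ point the value $2^{k-j}k^{-j}$, so the total value is $k2^k$. Points of level $j$ are at least $k^{-j}$ apart, so a convoy visits at most $6k^j$ of them. A convoy of $g$ vehicles serves only levels with $2^{k-j}\le g$, and so collects value at most $12g$. $\square$

## 4. Inserting Jobs into a Fleet

Meetings take no time, but routes do. Making vehicles wait at meetings is not enough, because delays spread from one meeting to the next. We show that work can be inserted at meetings at a cost proportional to its total length. This section holds in any metric space.

A *job* $j$ has a location $q_j$ and a nonempty finite set of *lanes*. Lane $a$ has length $h_a\in(0,T]$ and occupies one vehicle. All lanes of a job must end at the same time.

**Lemma 2 (Insertion).** *Suppose a fleet of $M$ vehicles has, for each job $j$, a meeting at $q_j$ of as many vehicles as $j$ has lanes. Let $A$ be the total length of all lanes. In polynomial time one can find times $\theta_j\in[0,11T]$ and partition the lanes into at most $65M+256A/T$ sequences, such that*
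$$\theta_k-\theta_j\ge d(q_j,q_k)+h_b\tag{4}$$
*whenever a lane $b$ of job $k$ follows a lane of job $j$ in a sequence.*

**Proof.** Let $t_j$ be the time of the meeting for job $j$, and assign the lanes of $j$ to distinct vehicles of that meeting. Number the jobs by nondecreasing $t_j$. Write $j\prec k$ if $j<k$ and $t_k-t_j\ge d(q_j,q_k)$. This is a partial order, and the jobs assigned to one vehicle form a chain.

Let $A_j$ be the total length of the lanes of $j$. Let $m=4^N$, with $N\ge0$ minimal such that $A\le mT$. We work in rounds $n=0,\dots,N$. Round $n$ receives a set $\mathcal J_n$ of jobs of total length at most $4^{-n}mT$, and $\mathcal J_0$ contains all jobs.

*Choosing chains.* For $n<N$, we select $m_n=2^{-n}m$ chains in $\mathcal J_n$, possibly empty or repeated. Let $W_j$ be the number of selected chains containing $j$, and put $D_j=A_j/(W_j+1)$. We require
$$\sum_{j\in c}D_j\le 2\cdot2^{-n}T\qquad\text{for every chain }c\subseteq\mathcal J_n.\tag{5}$$

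To achieve (5), start from empty chains and consider the potential $\sum_jA_jH(W_j)$, where $H$ is the harmonic number. Removing a selected chain $c$ loses $\sum_{j\in c}A_j/W_j$. These losses sum to at most $m_n2^{-n}T$, so one of them is at most $2^{-n}T$. If some chain violates (5), exchanging it for the cheapest selected chain raises the potential by more than $2^{-n}T$. Hence at most $m_nH(m_n)$ exchanges occur. Each is found by a longest path computation.

In round $N$ we select no chains. Then $D_j=A_j$, and every chain has total $D$-value at most $T$.

*Delays.* In round $n$, set $D_j=0$ for $j\notin\mathcal J_n$. For every job $k$ define
$$\tau_n(k)=D_k+2\max\Big\{\sum_{j\in c}D_j:\ c\text{ is a chain of jobs strictly preceding }k\Big\}.$$
Then
$$\tau_n(k)-\tau_n(j)\ge D_j+D_k\qquad\text{whenever }j\prec k.\tag{6}$$
Also $\tau_n\le4\cdot2^{-n}T$ for $n<N$, and $\tau_N\le2T$.

*Passing jobs to the next round.* A lane $b$ of $k\in\mathcal J_n$ is *long* if $h_b>D_k$, and *short* otherwise. A job with a long lane has $W_k\ge1$. For a selected chain $c$ and $j\in c$, define the load
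$$\ell_c(j)=\sum_{k\in c,\ k\succeq j}\frac1{W_k}\,\big|\{\text{long lanes }b\text{ of }k:\ h_b>\tau_n(k)-\tau_n(j)\}\big|.$$
The jobs $j\in c$ at which a fixed lane $b$ of $k$ is counted have total $D$-value at most $h_b$. If $k$ is the only such job, this holds because $b$ is long. Otherwise it follows by summing (6) along $c$. Therefore
$$\sum_c\sum_{j\in c}D_j\,\ell_c(j)\le\sum_{k\in\mathcal J_n}A_k.\tag{7}$$

Let $\mathcal J_{n+1}$ consist of the jobs $j\in\mathcal J_n$ with $\sum_{c\ni j}\ell_c(j)>8W_j$. Such a job has $W_j\ge1$, so
$$A_j\le2W_jD_j<\tfrac14D_j\sum_{c\ni j}\ell_c(j).$$
By (7), the total length falls by a factor of at least 4, as required. The other jobs of $\mathcal J_n$ *settle* in round $n$. For a job $j$ that settles, at least half of its selected chains are *good*, meaning $\ell_c(j)\le16$. All remaining jobs settle in round $N$.

*The sequences.* Put $\theta_j=t_j+\sum_n\tau_n(j)\in[0,11T]$. Inequality (4) defines a strict partial order on the lanes. Let $X$ be an antichain in this order. Classify each lane as short or long according to the round in which its job settles.

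Two short lanes assigned to the same original vehicle belong to jobs $j\prec k$. They satisfy (4), by (6) for the round in which $k$ settles and the monotonicity of the other $\tau_n$. So $X$ has at most $M$ short lanes.

Next consider the long lanes of $X$ from round $n$. Let each such lane, of a job $k$, place weight $1/W_k$ on every good chain of $k$. It places total weight at least $1/2$. Fix a chain $c$, and let $j$ be the first job that places weight on it. Any lane $b$ of a job $k$ that places weight on $c$ has $h_b>\tau_n(k)-\tau_n(j)$, since otherwise (4) would hold between two lanes of $X$. So $c$ receives weight at most $\ell_c(j)\le16$, and $X$ has at most $32m_n$ long lanes from round $n$.

Thus $|X|\le M+64m\le65M+256A/T$. Dilworth's theorem gives the partition, and bipartite matching computes it. $\square$

An *excursion* of *width* $w$ and *duration* $h>0$ consists of $w$ vehicles on $[0,h]$ that all start and end at one point, its *base*. Its *area* is $wh$. A fleet *supports* the excursion if $h\ge T$ or if the fleet has a $w$-meeting at the base.

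**Corollary 1.** *Let $C_0=2^{12}$. If a fleet of $M$ vehicles supports a family of excursions of total area $A$, then some fleet of at most $C_0(M+A/T)$ vehicles has a $w$-meeting wherever one of the excursions has one.*

**Proof.** Treat each excursion with $h<T$ as a job with $w$ lanes of length $h$. Apply Lemma 2, and perform excursion $j$ during $[\theta_j-h,\theta_j]$. By (4), each sequence defines a vehicle on $[-T,11T]$. Cut this interval into 12 periods of length $T$ and give each period its own vehicles. Cut each excursion with $h\ge T$ into at most $2h/T$ periods in the same way. $\square$

## 5. Synchronization in the Plane

Let $F=2C_0^2$. We will meet all demands by inserting excursions of total area $O(L)$ into a fleet that meets only the demands $w_s/F$. Those smaller demands have a cover of cost $L/F$. The saving outweighs the loss in Corollary 1, so a recursion has constant total loss.

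Until Section 5.4, all demands are powers of $F$ and have a cover of cost $L$. We continue to call the points schools.

Let $\rho_0$ be the largest number of the form $2^{-b}T$, with $b$ an integer, that is at most $T/|\mathcal S|$. Then
$$\rho_0\sum_sw_s\le T\max_sw_s\le L.\tag{8}$$
The *scales* are $\rho_0,2\rho_0,4\rho_0,\dots,T$. A *dyadic interval* has the form $[n\rho,(n+1)\rho]$, where $n\in\mathbb Z$ and $\rho$ is a scale.

### 5.1 From Curves to Strands

A *horizontal strand* is the graph of a piecewise linear 3-Lipschitz function $g$ on a closed interval. Its *extent* is the length of that interval. It *passes* $v=(v_1,v_2)$ *at scale* $\rho$ if its domain contains $[v_1-\rho,v_1+\rho]$ and $|g(v_1)-v_2|\le4\rho$. *Vertical strands* are defined by exchanging the coordinates. Strands are useful because vehicles on them can use one coordinate as a common clock.

**Lemma 3.** *For every polygonal curve $\Gamma$ there are strands of total extent $O(|\Gamma|+T)$ such that every point of $\Gamma$ is passed at every scale by one of them.*

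**Proof.** For an arc $\alpha$ of $\Gamma$ from $a$ to $b$, put
$$c(\alpha)=d(a,b),\qquad \sigma(\alpha)=\max_{p\in\alpha}\big(d(a,p)+d(p,b)\big).$$
The diameter of $\alpha$ is at most $\sigma(\alpha)$. Starting from $\Gamma$, recursively split every arc with $\sigma(\alpha)>\rho_0$ as follows.

- If $\sigma(\alpha)>1.01\,c(\alpha)$, the arc is *bent*. Split it at a vertex of $\Gamma$ that attains $\sigma(\alpha)$. Such a vertex exists by convexity.
- Otherwise the arc is *flat*. Split it at a point equidistant from $a$ and $b$. The two new chords have length between $0.5\,c(\alpha)$ and $0.505\,c(\alpha)$. Each makes an angle of at most $\arccos(1/1.01)<10^\circ$ with the old chord.

Bent splits use distinct vertices, and a flat split creates two arcs of length at least $\rho_0/3$. So there are at most $3|\Gamma|/\rho_0$ flat splits, and the process ends.

For an arc $\alpha$ with children $\alpha',\alpha''$, let $e(\alpha)=c(\alpha')+c(\alpha'')-c(\alpha)\ge0$. These numbers telescope, so $\sum e(\alpha)\le|\Gamma|$. A bent arc satisfies
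$$c(\alpha')+c(\alpha'')=\sigma(\alpha)\le101\,e(\alpha).\tag{9}$$

Group the flat arcs into *runs*, from the top down. A flat arc joins its parent's run if the parent is flat and its own directed chord is within $15^\circ$ of the chord of that run's first arc, the *head*. Otherwise it is the head of a new run. The *exits* of a run are the children of its arcs that are not in the run.

The chords of the exits form a path between the endpoints of the head, through all split points of the run. The chord of an exit $\eta$ makes an angle $\varphi_\eta\le25^\circ$ with the head's chord. The head's chord is within $45^\circ$ of a coordinate direction, and $\tan70^\circ<3$. So this path is a strand. Projecting it onto the head's chord gives
$$\sum_{\alpha\text{ in the run}}e(\alpha)=\sum_{\text{exits }\eta}c(\eta)(1-\cos\varphi_\eta).\tag{10}$$

Every head is $\Gamma$ itself, a child of a bent arc, or an exit with $\varphi_\eta>15^\circ$. Since $1-\cos15^\circ>1/30$, (9) and (10) show that the chords of all heads have total length at most $102|\Gamma|$.

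We take the following strands:

- for each run, its path, extended at both ends parallel to its axis by three times the head's chord length;
- for each bent arc $\alpha$, a horizontal segment of length $4\sigma(\alpha)$ centered at its split point;
- a horizontal segment of length $4T$ centered at the first point of $\Gamma$.

Their total extent is $O(|\Gamma|+T)$. The split point of every split arc $\alpha$ lies on a strand whose domain continues for at least $2\sigma(\alpha)$ on both sides.

Fix $v\in\Gamma$ and a scale $\rho$. It suffices to find a point within distance $\rho$ of $v$ that lies on a strand continuing for $2\rho$ on both sides. If $\sigma(\Gamma)\le\rho$, use the first point of $\Gamma$. Otherwise descend through arcs containing $v$ to the first arc $\alpha'$ with $\sigma(\alpha')\le\rho$. Its parent has $\sigma>\rho$, and the parent's split point is an endpoint of $\alpha'$. That point has the required property. $\square$

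### 5.2 From Strands to Bundles

The strands passing a school can have very different extents. We now collect them into groups with a common domain.

A *bundle* is a list of strands $f_1,\dots,f_N$, called *tracks*, with the same orientation and the same dyadic domain $I$. Its area is $N|I|$. A *block* is a set $\{nw+1,\dots,(n+1)w\}\subseteq[N]$, where $n\ge0$ is an integer and $w$ is a power of $F$. Any two blocks are nested or disjoint.

A *box* of the bundle is a product $B\times J$ of a block and a dyadic interval $J\subseteq I$. Its *length* is $|J|$ and its area is $|B||J|$. Its *trace* is the union of the tracks in $B$, restricted to $J$. A school $s$ *fits* the box if $w_s=|B|$ and every point of the trace is within distance $13|J|$ of $s$. Since $13/2+\sqrt{10}<13$,
$$s\text{ fits }B\times J\ \Longrightarrow\ s\text{ fits }B\times J'\ \text{ for every dyadic }J'\text{ with }J\subseteq J'\subseteq I.\tag{11}$$

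**Lemma 4.** *There are bundles of total area $O(L)$ such that, for every school $s$ and every scale $\rho$, school $s$ fits a box of length $\rho$ in one of them.*

**Proof.** Apply Lemma 3 to each curve of the cover, and give its strands the weight of the curve. The weighted total extent is $O(L)$. We describe the construction for horizontal strands. Vertical strands are treated separately in the same way.

*Construction.* Process the dyadic intervals $J$ from long to short, defining sets of strands $P(J)\subseteq\Phi(J)$. Consider the strands whose domain contains $J$. Such a strand is *spent at $J$* if it belongs to $P(I)$ for some $I\supsetneq J$, and *fresh at $J$* otherwise.

Let $m_J$ be the midpoint of $J$, and put strand $g$ in *cell* $\lfloor g(m_J)/|J|\rfloor$. The *halo* of a cell consists of that cell and the four cells on each side. A cell *fires* if its fresh strands weigh more than the spent strands in its halo. Let $P(J)$ consist of the fresh strands in firing cells. Let $\Phi(J)$ consist of $P(J)$ and the spent strands in the halos of firing cells.

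Writing $\gamma$ for weight, we have $\gamma(\Phi(J))\le2\gamma(P(J))$. For a fixed strand $g$, the intervals $J$ with $g\in P(J)$ lie in its domain and have disjoint interiors. Hence
$$\sum_J|J|\,\gamma(\Phi(J))=O(L).\tag{12}$$

Turn each $\Phi(I)$ into a bundle by taking quantiles. For integers $1\le n\le864\,\gamma(\Phi(I))$ and $\xi\in I$, put
$$f_n(\xi)=\min\big\{y:\ \gamma(\{g\in\Phi(I):g(\xi)\le y\})\ge n/864\big\}.$$
These functions are piecewise linear and 3-Lipschitz. By (12), the bundles have total area $O(L)$.

*Claim.* In any one cell of $J$, the strands that are spent at $J$ or lie in $P(J)$ all belong to a single set $\Phi(I)$ with $I\supseteq J$.

To prove this, let $I\supseteq J$ be the shortest interval such that $P(I)$ contains one of these strands, say $g$. Any other such strand $g'$ lies in $P(I)$ or is spent at $I$. Moreover,
$$|g(m_I)-g'(m_I)|<|J|+6\,|m_I-m_J|\le4|I|.$$
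So at $I$, the strand $g'$ lies in the halo of the firing cell of $g$. Hence $g'\in\Phi(I)$, which proves the claim.

*Finding a box.* Fix a school $s=(s_1,s_2)$ and a scale $\rho$. Strands of total weight at least $w_s$ pass $s$ at scale $\rho$. By symmetry, assume that at least half of this weight is horizontal. Let $J\ni s_1$ be dyadic of length $\rho$. These strands are defined on $J$ and satisfy $|g(m_J)-s_2|\le5.5\rho$. They occupy at most 12 cells, so one of those cells has weight at least $w_s/24$.

If this cell fires, each of its strands is spent or lies in $P(J)$. If it does not fire, the spent weight in its halo is at least $w_s/48$, so one of the nine halo cells has spent weight at least $w_s/432$. In both cases the claim gives a set $\Phi(I)$, with $I\supseteq J$, in which strands of weight at least $w_s/432$ satisfy $|g(m_J)-s_2|\le10.5\rho$.

It follows that $|f_n(m_J)-s_2|\le10.5\rho$ for at least $2w_s$ consecutive indices $n$. These indices include a block $B$ of size $w_s$. The trace of $B\times J$ is within $12\rho$ of $s$ vertically and within $\rho$ horizontally. So $s$ fits $B\times J$. $\square$

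### 5.3 From Bundles to Excursions

Two boxes of a bundle *overlap* if their blocks intersect and their intervals share an interior point.

Suppose a box $B\times J$ contains non-overlapping boxes $B_s\times J_s$, each fitted by a school $s$. A *sweep* of $B\times J$ uses one vehicle for each track in $B$. Each vehicle follows its track across $J$, advancing along the axis at rate $1/26$. The exception is that over $J_s$, the vehicles of $B_s$ leave their tracks, reach $s$ halfway through the available time, and rejoin their tracks at the end of $J_s$. Each half lasts $13|J_s|$, so speed 1 suffices. The sweep takes time $26|J|$ and has a $w_s$-meeting at each of these schools.

**Lemma 5.** *There are a set of schools, called roots, and two families of excursions $\mathcal E_1,\mathcal E_2$ of total area $O(L)$ with the following properties.*

1. *Every excursion in $\mathcal E_1$ has duration at least $T$, or is based at a school $u$ and has width at most $w_u/F$. Every root $s$ has a $w_s$-meeting in some excursion of $\mathcal E_1$.*
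2. *Every excursion in $\mathcal E_2$ is based at a root $u$ and has width $w_u$. Every school $s$ has a $w_s$-meeting in some excursion of $\mathcal E_2$.*

**Proof.** Take the bundles of Lemma 4. Call a box $B\times J$ *dominant* if some school fits it and no school of demand greater than $|B|$ is within distance $13|J|$ of a point of its trace. We first show:

$(*)$ *If two distinct dominant boxes overlap, then one contains the other and is strictly longer.*

Let the boxes be $B\times J$ and $B'\times J'$ with $B\subseteq B'$. The statement is clear if $B=B'$. Suppose $B\subsetneq B'$. If $J'\subseteq J$, a school fitting $B'\times J'$ is within $13|J|$ of the trace of $B\times J$, which contradicts dominance. So $J\subsetneq J'$, and $(*)$ follows.

*One box for each school.* A *row* is a box whose interval is the whole domain of its bundle. For each dominant row, choose a school that fits it as its *owner*. Let $\rho_s$ be twice the greatest length of a row owned by $s$, or $\rho_0$ if $s$ owns no row. By $(*)$, dominant rows do not overlap. With (8), this gives
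$$\sum_sw_s\rho_s=O(L).\tag{13}$$

If $\rho_s=2T$, make $s$ a root, and add to $\mathcal E_1$ an excursion in which $w_s$ vehicles stand at $s$ for time $T$. For every other school, $\rho_s$ is a scale. Choose a box $\beta_s=B_s\times J_s$ of length $\rho_s$ that $s$ fits.

Let $\mathcal D$ be the set of all dominant rows and all dominant boxes $\beta_s$. Its total area is $O(L)$. For each member that is not a row, choose as its owner one school $s$ whose box $\beta_s$ is that member. The owner $u$ of any member of $\mathcal D$ fits it. Also, $\rho_u$ is at least the member's length, and is strictly greater for a row.

If $s$ owns $\beta_s$, then $\beta_s$ is therefore not a row. In that case, define the *host* of $s$ as the smallest member of $\mathcal D$ that properly contains $\beta_s$. If there is none, the host is the bundle of $\beta_s$. By $(*)$, hosts are well defined, and the boxes of schools with the same host do not overlap.

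*Roots and links.* Each school with $\rho_s\le T$ falls into exactly one of four cases.

*Case 1: $\beta_s$ is not dominant.* Some school $u$ with $w_u\ge Fw_s$ is within $26\rho_s$ of $s$. Make $s$ a root. Add to $\mathcal E_1$ a round trip from $u$ to $s$ of width $w_s$ and duration $52\rho_s$.

*Case 2: $\beta_s$ is dominant and has owner $u\ne s$.* *Link* $s$ to $u$, and draw the segment between them. It has length at most $26\rho_s$.

*Case 3: $s$ owns $\beta_s$, and its host is a member $B\times J$ of $\mathcal D$ with $|B|=w_s$.* Link $s$ to the owner $u$ of the host. All Case 3 schools with this host lie on the path of a single vehicle in a sweep of the host. Draw this path once and join it to $u$. The length drawn is at most $39|J|$.

*Case 4: $s$ owns $\beta_s$, and its host is a bundle or a member of $\mathcal D$ with a larger block.* Make $s$ a root. Let $J$ be the interval of the host. By (11), $s$ fits $B_s\times J$.

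This box is not dominant. If the host is a member of $\mathcal D$, its owner has larger demand and is within $13|J|$ of the trace. If the host is a bundle, then $B_s\times J$ is a row properly containing $\beta_s$, so it is not in $\mathcal D$.

For each host, take the inclusion-maximal blocks $B$ among the blocks of its Case 4 schools. These blocks are disjoint. For each of them, we have just shown that some school $u$ with $w_u\ge F|B|$ is within $13|J|$ of the trace of $B\times J$. That trace has diameter at most $26|J|$. Add to $\mathcal E_1$ an excursion of width $|B|$ that leaves $u$, sweeps $B\times J$, and returns. The sweep visits all Case 4 schools of this host with $B_s\subseteq B$. Duration $(39+26+39)|J|$ suffices. So the excursions of one host have at most 104 times its area.

By (13) and the area bounds for the bundles and for $\mathcal D$, the family $\mathcal E_1$ has area $O(L)$. It satisfies property 1.

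*The second family.* Every school that is not a root has exactly one outgoing link, and it leads to a school of equal demand. Along a link $\rho_s$ never decreases, and in Case 3 it strictly increases. A Case 2 link with no increase ends at a school in Case 3 or 4. So the links have no cycles, and following them from any school leads to a root.

For each root $u$, the segments and paths drawn for the schools leading to $u$ form a connected network containing $u$. Add to $\mathcal E_2$ an excursion in which $w_u$ vehicles wait at $u$ for time $\rho_0$ and then tour this network together, traversing each part twice. Property 2 holds. The total area is $O(L)$ by (8), (13) and the bound for $\mathcal D$. $\square$

### 5.4 Completing the Recursion

**Proof of Theorem 2.** Round all demands up to powers of $F$, and multiply the weights of the cover by $F$. This multiplies $L$ by a constant, so we may assume that the demands are powers of $F$.

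Let $C_1L$ bound the total area in Lemma 5, and put $C_2=2C_0^2C_1$. We show by induction on the largest demand that $C_2L/T$ vehicles suffice.

Delete the schools of demand 1, and divide the other demands and all weights by $F$. The new cover has cost $L/F$. By induction, a fleet of at most $C_2L/(FT)$ vehicles meets the new demands. If no school remains, take the empty fleet.

This fleet supports $\mathcal E_1$. Corollary 1 then gives a fleet that meets the demands of the roots, and hence supports $\mathcal E_2$. A second application of Corollary 1 meets all demands. The number of vehicles is at most
$$C_0^2\Big(\frac{C_2}{F}+C_1\Big)\frac LT=C_2\,\frac LT.$$

The recursion has logarithmic depth, and $T/\rho_0<2|\mathcal S|$. So the numbers of arcs, strands, dyadic intervals inside strands, tracks and excursions are polynomial in the stated parameters. Every step therefore takes polynomial time. $\square$

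## 6. Rounding Algorithm for the SBSP

We now turn a synchronized fleet into a bus schedule with integer times.

**Algorithm 1 (Rounding Algorithm for the SBSP).**

- **Step 1.** Solve (LP). Use Lemma 1 and Theorem 2 to obtain a fleet with a $w_s$-meeting at every school. Replace each vehicle by $9\lambda$ copies.
- **Step 2.** Set aside the routes with $r_i>T$, and put every other route in a lane of its own. At each school $s$, repeatedly merge two lanes whose total route length is at most $\lfloor l_s/2\rfloor/\lambda$. The length of a lane is the total length of its routes.
- **Step 3.** Apply Lemma 2 with one job per school, and put $t_s=\lceil2\lambda\theta_s\rceil$. For a school with no lanes, put $t_s=0$. In a lane with routes $i_1,\dots,i_q$, put $a_{i_p}=t_s-\lambda\sum_{p'>p}r_{i_{p'}}$.
- **Step 4.** Let $Q=\lceil T/2\rceil$, and group the schools by $\lfloor t_s/Q\rfloor$. Shift all times in each group by a common integer, so that its start times lie in $\{T-Q+1,\dots,T\}$. Use one bus for each pair of a sequence and a group.
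- **Step 5.** Give each route that was set aside its own bus, arriving at its school's start time.

**Proof of Theorem 1.** We first check that Lemma 2 applies. After Step 2, any two lanes of school $s$ have total length at least
$$\frac{\lfloor l_s/2\rfloor+1}{\lambda}\ge\frac{l_s+1}{2\lambda}.$$
Their routes thus contribute at least $1/(2\lambda)$ to the sum in (2), which is at most $2w_s$. So $s$ has at most $8\lambda w_s+1\le9\lambda w_s$ lanes. Every lane has length at most $T$, and the total length is at most $2Tz^*_{LP}$ by (3c). Lemma 2 therefore applies and gives $O(\lambda z^*_{LP})$ sequences.

Next we check feasibility. The arrivals of school $s$ lie in $[t_s-\lfloor l_s/2\rfloor,t_s]$, so the windows are respected. Within a lane, each route $j$ arrives $\lambda r_j$ after its predecessor, which suffices by (1).

Suppose lane $b$ of school $s'$ follows a lane of school $s$. By (4) and $h_b\ge1$,
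$$t_{s'}-t_s\ge2\lambda\big(d(s,s')+h_b\big)-1\ge\lambda\big(d(s,s')+h_b\big).$$
The last route of the earlier lane arrives at $t_s$. The first route $j$ of $b$ arrives at
$$t_{s'}-\lambda(h_b-r_j)\ge t_s+\lambda\big(d(s,s')+r_j\big),$$
which again suffices by (1).

Start times increase along a sequence, so its lanes in one group are consecutive. A common shift preserves their feasibility. After the shift all arrivals lie in $[T]$, because $\lfloor l_s/2\rfloor\le T-Q$.

Finally, Step 3 gives $0\le t_s\le22\lambda T$, so there are at most $44\lambda+1$ groups. Step 5 adds at most $2z^*_{LP}$ buses by (3c). The total is $O(\lambda^2)z^*_{LP}$. $\square$

Start times may also be restricted to multiples of a divisor $\Delta$ of $T$, as in the experiments of [18]. Use $t_s=\Delta\lceil2\lambda\theta_s\rceil$ and $Q=\Delta\lceil T/(2\Delta)\rceil$, and shift the start times into $\{T-Q+\Delta,T-Q+2\Delta,\dots,T\}$. The same proof applies with an extra factor of $\Delta$.

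## 7. Extensions

### 7.1 Joint Route Selection and Scheduling

Zeng et al. [18] also ask for a framework that combines route design with scheduling. We treat the version used in [5], where each school has a list of alternative route plans.

**Corollary 2.** *Suppose every choice of one plan per school gives a $\lambda$-planar instance. Then choosing the plans and the schedule together has a polynomial-time $O(\lambda^2)$-approximation.*

**Proof.** For plan $\pi$ of school $s$, let $w_{s\pi}$ be its demand (2), and let $A_{s\pi}=\sum_{i\in\pi}\min\{r_i,T\}$. Add variables $y_{s\pi}\ge0$ with $\sum_\pi y_{s\pi}=1$. Use $\bar A_s=\sum_\pi A_{s\pi}y_{s\pi}$ in (3c) and $\bar w_s=\sum_\pi w_{s\pi}y_{s\pi}$ in (3d). By the proof of Proposition 1, this is a relaxation.

Take an optimal solution. By averaging, each school has a plan with $w_{s\pi}/\bar w_s+A_{s\pi}/\bar A_s\le2$. For these plans, $(2x,2z)$ is feasible for (LP). Now apply Theorem 1. $\square$

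### 7.2 Arbitrary Metrics

Here and in Section 7.3 we use a result of [12]: from a feasible solution of the undirected cut relaxation of the Steiner tree problem, one can find in polynomial time a Steiner tree of at most twice its cost.

**Corollary 3.** *If (1) holds for an arbitrary metric $d$ on the schools, then a schedule with $O(\lambda^2\log(2R_{\max}))\,z^*_{LP}$ buses can be found in polynomial time.*

**Proof.** Embed the metric isometrically in a normed space, and give the edges at $o$ length $T$. Let $(x,z)$ be optimal for (LP). For the terminals $o$ and $\{s:2^{k-1}<w_s\le2^k\}$, the vector $x/2^{k-1}$ is a fractional Steiner tree. So we can find a tree of length $O(Tz/2^k)$ connecting them.

Delete $o$, traverse each component twice, and cut the resulting walks into $O(z/2^k)$ paths of length at most $T$. Send $2^k$ vehicles along each path. There are $O(\log(2R_{\max}))$ values of $k$. Use the combined fleet in Step 1 of Algorithm 1. The other steps do not use the plane. $\square$

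### 7.3 Makespan with a Fixed Fleet

In the Complex Routing Problem [17], identical robots start at given points, and task $s$ requires a $w_s$-meeting at its location. The goal is to minimize the time of the last meeting.

**Corollary 4.** *In the Euclidean plane, the Complex Routing Problem has a polynomial-time constant-factor approximation that uses no additional robots.*

**Proof.** Suppose $T>0$ is at least the optimum. Tile the plane with squares of side $T$. Color them periodically with 16 colors, so that squares of the same color are at least $3T$ apart. The *pool* of a square is the set of robots that start within distance $T$ of it. Pools of the same color are disjoint, and we serve one color at a time. It therefore suffices to serve the tasks of one square with its own pool in time $O(T)$.

Let the pool have $m$ robots, and let $q$ be the center of the square. In an optimal solution, only these robots serve the tasks of the square. So $w_s\le m$ for these tasks. Joining each robot's path through the tasks to $q$ gives a vector $x$ of total length at most $2mT$, with $x(\delta(U))\ge w_s$ whenever $s\in U$ and $q\notin U$. We can find such a vector by linear programming.

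Let $K$ be a large constant. For the tasks with $w_s>m/K$, the vector $Kx/m$ is a fractional Steiner tree. All $m$ robots can therefore visit these tasks together in time $O(KT)$.

For the remaining tasks, give $q$ and the tasks already served demand zero, and add an edge $oq$ of value $z=m/K$. Constraints (3a), (3b) and (3d) hold with horizon $2KT$. Lemma 1 and Theorem 2 give a fleet of $O(m/K)$ vehicles, which is at most $m$ for large enough $K$. Project their trajectories onto the square. The robots can then reach the starting points in time $O(T)$.

Finally, an optimum of zero is easily detected. Otherwise, start with $T$ equal to the least positive distance in the input, and double it until $w_s\le m$ and the required vector $x$ exists in every square. This happens before $T$ exceeds twice the optimum. $\square$

## 8. Discussion

For districts in the plane, three quantities determine the number of buses up to a constant factor: the total route length, the number of buses each school needs, and the cost of a fractional network that brings those buses to the schools. Coordinating the arrival times adds no further asymptotic cost.

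The constant in our proof is very large, and we have not tried to reduce it or tested the algorithm numerically. Theorem 1 settles the order of the worst-case ratio. It does not improve the empirical gaps reported in [18], and for constant transitions the additive bound of [18] is sharper on large instances. We also assume that each school may start throughout the horizon, so school-specific restrictions on start times are not covered.

Two questions remain. The first is the true integrality gap of (LP) in the plane. The second is whether Theorem 2 holds in higher dimensions or in general metrics. Our proof uses the plane twice: a bounded number of coordinate directions serve as clocks in Lemma 3, and strands can be sorted into tracks in Lemma 4.
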